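# Incompatible Guarantees for Extreme Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Extreme Bandit problem, a learner is paid the largest reward she collects. Baudry, Russac and Kaufmann (2022) showed that, under a mild growth condition, the regret can be driven to zero when one arm has a dominating tail. We ask whether such a policy can also make its $T$ pulls worth $(1-o(1))T$ pulls of the best arm, which Nishihara et al. (2016) proved impossible for general arms. We show that under tail dominance either guarantee can be achieved, but not both. A variant of QoMax whose exploration is driven by the current record meets the second guarantee on every dominated model with continuous laws and finite means. However, a policy whose pulls are always worth even a constant fraction of the oracle's has unbounded regret on some dominated model, however light the tails are required to be. We determine the price on polynomial and exponential tails up to an arbitrarily slowly growing factor. Finally, no policy that only compares rewards beats round robin in the worst case for this criterion.

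## 1 INTRODUCTION

In Extreme Bandits (Cicirello and Smith, 2005), a learner faces $K\ge2$ unknown distributions $\nu=(\nu_1,\dots,\nu_K)$, called arms. At time $t$ she selects an arm $I_t$ and draws a fresh reward from it. Her payoff after $T$ pulls is the largest reward $M_T$ seen so far, which we call the *record*. Policies may be randomized and may depend on the horizon. Those that do not depend on it are called *anytime*.

Let $F_k$ be the distribution function of arm $k$. For real $t\ge1$, let $m_k(t)$ be the mean of the distribution $F_k^t$. For integer $t$, this is the expected maximum of $t$ draws. The extreme regret of a policy $\pi$ (Carpentier and Valko, 2014) is
$$\mathcal R_T=m(T)-\mathbb E[M_T],\qquad m(t)=\max_k m_k(t).$$
It vanishes in the *weak* sense if $\mathcal R_T=o(m(T))$, and in the *strong* sense if $\mathcal R_T\to0$.

Nishihara et al. (2016) measure the loss in time rather than in reward. Following them, we define the **slowdown**
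$$S(\pi,\nu)=\inf\{A\ge1:\ \mathbb E[M_T]\ge m(T/A)\text{ for all large }T\},\qquad\inf\emptyset=\infty .$$
For an anytime policy, $S(\pi,\nu)=1$ is their condition of *no extreme regret* on the model $\nu$. Round robin ignores the data and has slowdown at most $K$, so a finite slowdown is a modest thing to ask of a learning algorithm.

The related work falls into three groups.

1. **Upper bounds.** Carpentier and Valko (2014), Achab et al. (2017) and Bhatt et al. (2021) obtain vanishing regret for semi-parametric tails. Baudry et al. (2022) introduce the Quantile of Maxima (QoMax). They prove strongly vanishing regret assuming only a dominating tail and a growth condition on $m$.
2. **Lower bounds.** Nishihara et al. (2016) show that every policy has slowdown at least $K$ on some model. Their models are bounded, and the best arm keeps changing with the horizon, which tail dominance excludes. The lower bound of Achab et al. (2017) concerns two specific algorithms. David and Shimkin (2015) study a PAC criterion.
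3. **Trade-offs for cumulative rewards.** In classical bandits, a small expected regret forces a heavy regret tail (Fan and Glynn, 2021; Simchi-Levi et al., 2023; Panda and Agrawal, 2026). These results are the closest in spirit to ours. In our setting, however, two guarantees on the same *expectation* conflict.

In this work we determine whether the guarantee of Baudry et al. can be strengthened to control the slowdown. Section 2 shows that their QoMax-ETC algorithm can have infinite slowdown, and presents our tools. Section 3 proposes Record-QoMax, which has slowdown $1$ on the whole dominated class. To our knowledge, it is the first policy shown to do so. Section 4 proves our main result: *no policy* combines finite slowdown with strongly vanishing regret on this class. It also gives matching lower bounds for Record-QoMax and a sharp barrier for comparison-based policies.

| Policy | Worst slowdown | Regret on polynomial tails of index $\lambda>s$ |
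|---|---|---|
| Round robin | $K$ | $\Theta(T^{1/\lambda})$ |
| QoMax-ETC | $\infty$ | $O(T^{1/\lambda-1}\log^3T)$ (Baudry et al.) |
| Record-QoMax | $1$ | $O(h(T)\,T^{-(s-1)/\lambda})$ |
| Any policy | finite on each model | $\Omega(T^{-(s-1)/\lambda})$ on some model |

*Table 1: Dominated models with a finite moment of order $s\ge1$. The factor $h$ may diverge arbitrarily slowly.*

## 2 COMPARING A POLICY WITH THE ORACLE

Write $G_k=1-F_k$ and $H_k=-\log F_k$. Let $N_k(T)$ be the number of pulls of arm $k$ up to time $T$. The following notions of dominance and of tails are those used by Baudry et al.

**Definition 1 (Dominated models).** A model is *dominated* if:

- its arms have continuous distribution functions, finite means, and supports unbounded above;
- there are an arm $j$, a constant $C>1$ and a point $y_0$ such that $G_j\ge CG_k$ on $[y_0,\infty)$ for all $k\ne j$.

It has a *polynomial tail* if $G_j(x)\sim cx^{-\lambda}$ with $\lambda>1$. It has an *exponential tail* if $G_j(x)\sim ce^{-\lambda x}$ with $\lambda>0$.

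The learner does not know the dominating arm. When we study one fixed model, we label this arm $1$ and take $y_0$ large enough that $F_1(y_0)>0$. Bernoulli's inequality then gives $H_1\ge CH_k$ on $[y_0,\infty)$ for $k\neq1$, and $m(t)=m_1(t)$ for large $t$ (Appendix A.1). Since $m_1$ is concave and unbounded, slowdown $1$ implies weakly vanishing regret.

**Definition 2 (Moment classes).** A *weight* is a continuous increasing function $\phi$ on $[0,\infty)$ with $\phi(x)\ge1+x$. The class $\mathcal D_\phi$ consists of the dominated models whose arms all satisfy $\mathbb E[\phi(\max(X,0))]<\infty$. For $s\ge1$ we put $\phi_s(x)=(1+x)^s$.

Thus $\mathcal D_{\phi_1}$ is the class of all dominated models. Baudry et al. also evaluate policies through the quantiles of $M_T$, which suggests a second notion of slowdown.

**Definition 3 (Quantile slowdown).** $S^q(\pi,\nu)$ is the infimum of the $A\ge1$ for which there are $x_0,T_0$ such that
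$$\mathbb P(M_T\le x)\le F_1(x)^{T/A}\qquad\text{for all }x\ge x_0,\ T\ge T_0.$$

Round robin also has $S^q\le K$.

### 2.1 A Limitation of QoMax-ETC

The QoMax of $b$ batches of size $n$ is a quantile of the $b$ batch maxima. We use the median, that is, the value of rank $\lceil b/2\rceil$. QoMax-ETC draws $b_T$ batches of size $n_T$ from each arm, then commits to the arm with the largest QoMax.

Take $\phi(x)\ge e^x$. On $\mathcal D_\phi$ we have $m(T)=O(\log T)$, and concavity gives $m(T)-m(T-N)=O(N\log T/T)$ for $N\le T/2$. This verifies Assumption 1 of Baudry et al. Their Theorem 2 therefore states that QoMax-ETC, with $b_T=\log^2T$ and $n_T=\log T$, satisfies $\mathcal R_T\to0$ on every model of $\mathcal D_\phi$.

**Proposition 1 (Slowdown of QoMax-ETC).** *Let $K=2$ and $\phi(x)=e^x$. For any tuning and any sequence $g_T$ with $g_T/(n_Tb_T)\to\infty$, there is a model in $\mathcal D_\phi$ on which $\mathbb E[M_T]<m(g_T)$ for infinitely many $T$.*

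With the tuning above, $T$ pulls of QoMax-ETC can be worth less than $\log^4T$ pulls of the best arm. The proof is in Appendix A.2. It uses widely separated probability scales, as in Nishihara et al. On such a model the oracle's record is often very concentrated, so even a rare wrong commitment takes many pulls to make up for.

### 2.2 Truncated Models

Suppose that $F_k(x)>0$ for all $k$. Let $\nu^x$ be the model in which every arm is conditioned on $(-\infty,x]$. We write $\mathbb P^x,\mathbb E^x$ for a run of the policy on $\nu^x$, with $\nu^\infty=\nu$.

**Lemma 1 (Law of the record).** *For every policy,*
$$\mathbb P(M_T\le x)=\mathbb E^x\Big[\prod_kF_k(x)^{N_k(T)}\Big].$$

*Proof.* On $\{M_T\le x\}$, the product is the likelihood ratio of the trajectory under $\nu$ and under $\nu^x$. This event has probability one under $\nu^x$. ∎

**Lemma 2 (Exploration costs regret).** *On a dominated model with nonnegative rewards, every policy satisfies*
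$$\mathcal R_T\ge\Big(1-\frac1C\Big)\int_{y_0}^\infty G_1(x)F_1(x)^T\,\mathbb E^x[N_2(T)]\,dx-y_0F_1(y_0)^T .$$

*Proof.* We have $\mathcal R_T\ge\int_0^\infty(\mathbb P(M_T\le x)-F_1(x)^T)\,dx$. For $x<y_0$, the integrand is at least $-F_1(y_0)^T$. For $x\ge y_0$, Lemma 1 gives
$$\mathbb P(M_T\le x)\ge F_1^T\,\mathbb E^x[(F_2/F_1)^{N_2(T)}]\ge F_1^T\big(1+(F_2-F_1)\mathbb E^x[N_2(T)]\big).$$
Finally, $F_2-F_1\ge(1-1/C)G_1$ on this range. ∎

Define the window $\mathcal I_T=[T^{1/\lambda},2T^{1/\lambda}]$ for a polynomial tail, and $\mathcal I_T=[\lambda^{-1}\log T,\lambda^{-1}\log T+1]$ for an exponential tail. On this window $TG_1F_1^T$ is bounded away from zero. Hence, for large $T$,
$$\mathcal R_T\ge\frac{c_*}{T}\int_{\mathcal I_T}\mathbb E^x[N_2(T)]\,dx-e^{-\Omega(T)},\tag{1}$$
where $c_*>0$ depends only on the tails.

The next lemma extends Theorem 1 of Baudry et al. to truncated models, in which dominance may fail.

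**Lemma 3 (QoMax under truncation).** *For each dominated model there are $n_0,\tau,c_0>0$ with the following property. If $n\ge n_0$ and $x\le\infty$ satisfies $nH_1(x)\le\tau$, then for every $b$, arm 1 has the strictly largest QoMax with $\mathbb P^x$-probability at least $1-Ke^{-c_0b}$.*

*Proof.* Fix $a\in(\log2,C\log2)$, and put $\tau=(a-\log2)/2$ and $n_0=a/H_1(y_0)$. Choose $y\ge y_0$ with $nH_1(y)=a$. Then $y<x$.

Under $\mathbb P^x$, a batch maximum of arm $k$ is at most $y$ with probability $e^{-nH_k(y)+nH_k(x)}$. This is at most $e^{-a+\tau}<1/2$ for $k=1$, and at least $e^{-a/C}>1/2$ for $k\ne1$. By Hoeffding's inequality, each median falls on the wrong side of $y$ with probability at most $e^{-c_0b}$. ∎

## 3 RECORD-QoMax

Suppose that the record is still below $x$ at time $T$. For the oracle this has probability $e^{-TH_1(x)}$, and we want wrong commitments to be rarer than that. The learner does not know $H_1(x)$, but on $\mathcal D_\phi$ it is $o(1/\phi(x))$. By Lemma 3, $T/\phi(x)$ batches are therefore enough. We combine this choice with the usual doubling trick.

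> **Algorithm 1: Record-QoMax**
>
> **Input:** a weight $\phi$, and a nondecreasing unbounded function $h:[0,\infty)\to\{1,2,\dots\}$ with $h(x)\le1+\log_2(1+x)$.
>
> For each epoch $r=0,1,\dots$, made of the times $2^r\le t<2^{r+1}$:
>
> 1. Let $W_r=\max(0,M_{2^r-1})$, where $M_0=-\infty$.
> 2. Set $n_r=h(\min(W_r,2^r))$ and $b_r=\lceil2^r/\phi(W_r)\rceil+r^2$.
> 3. Pull the arms in round robin until each has $b_r$ fresh batches of size $n_r$, or until the epoch ends.
> 4. For the rest of the epoch, pull the arm with the largest QoMax on these batches.

The algorithm is anytime, and it needs no numerical bound on a moment.

**Theorem 1 (No slowdown).** *Record-QoMax satisfies $S=S^q=1$ on every model of $\mathcal D_\phi$. In particular, with $\phi=\phi_1$ this holds on every dominated model.*

For a model with a polynomial tail of index $\lambda>s$, put $\varrho_T=T^{-(s-1)/\lambda}$. For a model with an exponential tail, put $\varrho_T=(\log T)^{-s}$.

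**Theorem 2 (Regret of Record-QoMax).** *With $\phi=\phi_s$, Record-QoMax satisfies $\mathcal R_T=O(h(T)\varrho_T)$ on each of these models.*

Both theorems are proved in Appendix B. Record-QoMax explores far more than QoMax-ETC. We now show that it has to.

## 4 LOWER BOUNDS

### 4.1 Forced Exploration

Fix a weight $\phi$. Let $\mathcal X$ be the set of $K$-tuples $f$ of probability densities on $[0,\infty)$ such that
$$\|f\|=\sum_k\int\phi\,|f_k|<\infty .$$
This norm makes $\mathcal X$ a complete metric space. Models in $\mathcal X$ need not be dominated.

A slowdown guarantee is asymptotic, and its constants depend on the model. It therefore cannot be applied directly to an alternative model chosen as a function of $T$. We use Baire's theorem to make the guarantee locally uniform, in the spirit of the topological arguments of Dembo and Peres (1994). We then apply a change of measure in the style of Lai and Robbins (1985).

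**Lemma 4 (Forced exploration).** *Suppose that $S(\pi,\nu)<A_0\le\infty$ for every $\nu\in\mathcal D_\phi$. Let $j$ be any arm and $O\subset\mathcal X$ any nonempty open set. Then there exist*

- *a model $\beta\in O$ supported in some interval $[0,x_0]$ with $x_0\ge1$, and*
- *constants $A<A_0$, $\delta\in(0,1/2]$, $\Lambda\ge1$ and $T_0\ge1$,*

*with the following property. For every $\mu\in\mathcal X$ with $d=\|\mu-\beta\|\le\delta/\Lambda$, every $x\ge x_0$ and every $T\ge T_0$,*
$$\mathbb E_{\mu^x}[N_j(T)]\ \ge\ \frac{p_xT/A-1}{p_x+\Lambda d},\qquad\text{where }p_x=\frac{\delta}{\phi(3x)}.\tag{2}$$

The denominator in (2) is at most $1$. Arm $j$ must thus be pulled at a rate of order $1/\phi(3x)$ while the record is below $x$, even if its tail looks the lightest. The proof is in Appendix C.

### 4.2 Extreme Regret Analysis

We can now state our main result.

**Theorem 3 (Incompatibility).** *Let $\phi$ be any weight, and let $\psi\ge0$ be any nondecreasing function with $\psi(x)=o(x)$. If a policy has finite slowdown on every model of $\mathcal D_\phi$, then on some model of $\mathcal D_\phi$,*
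$$\mathcal R_T\ge\psi(m(T))\qquad\text{for infinitely many }T .$$
*In particular, a policy whose regret is bounded on each model of $\mathcal D_\phi$ has infinite slowdown on one of them.*

The weakly vanishing regret implied by Theorem 1 therefore cannot be improved by any rate $\psi$. For $\phi(x)\ge e^x$, strongly vanishing regret and slowdown $1$ are each attainable on $\mathcal D_\phi$, but no policy attains both.

*Proof.* Apply Lemma 4 with $A_0=\infty$, $j=2$ and $O=\mathcal X$. For $i\ge1$, choose successively $x_i\ge2x_{i-1}+2$ such that
$$\psi(x_i+1)+1\le\frac{p_{x_{i-1}}\,x_i}{128A}.$$
Next choose integers $T_i\ge\max(2^ix_iT_{i-1},\,2A/p_{x_{i-1}})$ large enough that
$$\sum_{i\ge1}\frac{\|\beta\|+K\phi(x_i)}{T_i}\le\frac\delta\Lambda.$$
Let $u_i$ be the uniform density on $[x_i-1,x_i]$, and let $q=\sum_{i\ge1}1/T_i$. Define $\mu$ by
$$f_1=(1-q)\beta_1+\sum_{i\ge1}\frac{u_i}{T_i},\qquad f_k=\Big(1-\frac q2\Big)\beta_k+\sum_{i\ge1}\frac{u_i}{2T_i}\quad(k\ne1).$$
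Then $\|\mu-\beta\|\le\delta/\Lambda$, and $\mu\in\mathcal D_\phi$ with $C=2$ and $y_0=x_0$. The growth of the $T_i$ gives $T_i\sum_{l>i}x_l/T_l\le1$, so $m(T_i)\le x_i+1$.

Consider the interval $[x_{i-1},x_i-1]$, whose length is at least $x_i/2$. For $x$ in this interval, $1/T_i\le G_1(x)\le2/T_i$. Since $T_i\ge4$, this gives $F_1(x)^{T_i}\ge1/16$. Also $\mu^x=\mu^{x_{i-1}}$, so (2) gives $\mathbb E^x[N_2(T_i)]\ge p_{x_{i-1}}T_i/(2A)$. By Lemma 2, for large $i$,
$$\mathcal R_{T_i}\ge\frac12\cdot\frac{x_i}2\cdot\frac1{16T_i}\cdot\frac{p_{x_{i-1}}T_i}{2A}-o(1)\ge\psi(m(T_i)).$$
For the last claim, take $\psi(x)=\sqrt x$ and recall that $m(T)\to\infty$. ∎

The model in this proof has irregular tails. Polynomial and exponential tails also carry a price, and it matches Theorem 2. We say that two models have *the same tails* if their survival functions agree, arm by arm, beyond some point.

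**Theorem 4 (Price on polynomial and exponential tails).** *Suppose that a policy has finite slowdown on every model of $\mathcal D_{\phi_s}$. Let $\sigma$ be a dominated model with densities on $[0,\infty)$, whose tail is exponential, or polynomial with index $\lambda>s$. For every $D>0$, there is a model with the same tails as $\sigma$ on which*
$$\liminf_{T\to\infty}\ \mathcal R_T/\varrho_T\ge D .$$

*Proof.* Apply Lemma 4 as above, with $\phi=\phi_s$. For $z\ge x_0$, graft the tails of $\sigma$ onto $\beta$:
$$f_k=(1-G_k^\sigma(z))\,\beta_k+\sigma_k\mathbf 1_{(z,\infty)} .\tag{3}$$
The distance $d$ from this model to $\beta$ is positive and tends to $0$ as $z\to\infty$. Fix $z$ such that $d\le\delta/\Lambda$.

Uniformly over $x\in\mathcal I_T$, we have $p_x\to0$ and $p_xT\to\infty$. Hence (2) gives $\mathbb E^x[N_2(T)]\ge p_xT/(4A\Lambda d)$ for large $T$. By (1),
$$\mathcal R_T\ge\frac{c_*\delta}{4A\Lambda d}\int_{\mathcal I_T}\frac{dx}{(1+3x)^s}-e^{-\Omega(T)} .$$
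The integral is of order $\varrho_T$, and $c_*,\delta,A,\Lambda$ do not depend on $z$. It remains to take $z$ large. ∎

**Remark 1 (A threshold at $s=1$).** For every $s>1$, slowdown $1$ on $\mathcal D_{\phi_s}$ is compatible with strongly vanishing regret on the polynomial tails of that class. For $s=1$, even finite slowdown is incompatible with it.

The hard models above depend on the policy. If the guarantee concerns quantiles, the same exponent is paid on *every* exact Pareto model, even by a policy designed for that family alone.

**Proposition 2 (Pareto arms).** *Consider the models $G_k(x)=x^{-\lambda_k}$, $x\ge1$, in which all $\lambda_k>s$ and the smallest index $\lambda$ is attained by one arm only. If a policy has $S^q<\infty$ on each of them, then $\mathcal R_T\ge T^{-(s-1)/\lambda-o(1)}$ on each of them.*

*Proof.* Let $\lambda_1=\lambda$ and fix $\lambda'\in(s,\lambda)$. Let $\nu'$ be the model in which the index of arm 2 is replaced by $\lambda'$, so that arm 2 dominates. Its new density is at least $\kappa=\lambda'/\lambda_2<1$ times the old one.

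We use the guarantee on $\nu'$, the likelihood ratio from Lemma 1, and Jensen's inequality. For some $A$, all large $T$ and all $x\in\mathcal I_T$,
$$e^{-Tx^{-\lambda'}/A}\ge\mathbb P_{\nu'}(M_T\le x)\ge F_1(x)^T\,\mathbb E^x[\kappa^{N_2(T)}]\ge\tfrac14\,\kappa^{\mathbb E^x[N_2(T)]}.$$
Thus $\mathbb E^x[N_2(T)]=\Omega(T^{1-\lambda'/\lambda})$, and (1) gives $\mathcal R_T=\Omega(T^{(1-\lambda')/\lambda})$. Let $\lambda'$ decrease to $s$. ∎

### 4.3 Comparison-Based Policies

A policy is *comparison-based* if applying one strictly increasing map to all past rewards leaves the law of its next action unchanged. QoMax-ETC and its anytime counterpart QoMax-SDA are of this kind when ties are broken at random. Record-QoMax uses the numerical value of the record, and the next result shows that some numerical information is needed.

**Theorem 5 (Round robin is optimal among comparison-based policies).** *Let $\pi$ be comparison-based and let $\phi$ be any weight.*

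1. *Some $\nu\in\mathcal D_\phi$ satisfies $S(\pi,\nu)\ge K$.*
2. *Suppose that $\pi$ has finite slowdown on every model of $\mathcal D_\phi$. Let $\sigma$ be a dominated model with densities on $[0,\infty)$ and a polynomial or exponential tail. Then on some model with the same tails as $\sigma$, $\mathcal R_T=\Omega(T^{1/\lambda})$ in the polynomial case and $\mathcal R_T=\Omega(1)$ in the exponential case.*

For polynomial tails $m(T)=\Theta(T^{1/\lambda})$. Part 2 thus applies to any comparison-based policy whose regret vanishes weakly on these tails, and shows that it has infinite slowdown somewhere. This includes QoMax-SDA, by Theorem 3 of Baudry et al.

*Proof.* We first strengthen Lemma 4 for comparison-based policies. Let $\chi$ be the identity on $[0,x_0]$, and let $\chi(x_0+u)=x_0+u/(1+u)$ for $u>0$. Take any model $\mu$ with densities on $[0,\infty)$, and let $d_1$ be its unweighted $L^1$ distance to $\beta$, summed over the arms.

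The image of $\mu$ under $\chi$ is supported in $[0,x_0+1]$. Its distance to $\beta$ in $\mathcal X$ is at most $\phi(x_0+1)d_1$. The actions of $\pi$ have the same law on $\mu$ and on this image. Put $p=p_{x_0+1}$ and $\Lambda'=\Lambda\phi(x_0+1)$. Then (2) gives
$$\mathbb E_\mu[N_j(T)]\ge\frac{pT/A-1}{p+\Lambda'd_1}\qquad\text{whenever }\Lambda'd_1\le\delta\text{ and }T\ge T_0.\tag{4}$$

*Part 1.* Suppose the claim fails, so that Lemma 4 applies with $A_0=K$. Since $A<K$, (4) shows that every nonempty open subset of $\mathcal X$ contains a ball on which $\liminf_T\mathbb E[N_j(T)]/T>1/K$. Choose nested balls for $j=1,\dots,K$. Any model in the last ball contradicts $\sum_jN_j(T)=T$.

*Part 2.* Take $A_0=\infty$ and $j=2$, and let $\mu$ be the model (3). For $x\ge z$, the $L^1$ distance from $\mu^x$ to $\beta$ is at most $2\sum_kG_k^\sigma(z)$. If $z$ is large, (4) gives $\mathbb E^x[N_2(T)]\ge pT/A-1$ for all $x\ge z$ and $T\ge T_0$. The claim follows from (1). ∎

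**Conclusion.** Tail dominance removes the impossibility result of Nishihara et al., but only for policies that look at the values of rewards and give up strongly vanishing regret on part of the class. All our guarantees are asymptotic. Record-QoMax, as written, also stores many more batch maxima than QoMax-ETC, and we have not tried to reduce its memory.

## A PROOFS OF SECTION 2

### A.1 Increments of the Expected Maximum

On a dominated model, for $0<a<b$ and any $z$,
$$\int_z^\infty(F_1^{aT}-F_1^{bT})\,dx\ge e^{-o(T)} .\tag{5}$$
Indeed, for $u\ge\max(z,y_0)$, the integrand on $[u,u+1]$ is at least $e^{-aTH_1(u)}(1-e^{-(b-a)TH_1(u+1)})$. Here $H_1(u+1)>0$, and $H_1(u)$ is as small as we like.

In contrast, for any fixed $z$,
$$\int_{-\infty}^zF_1^T\le F_1(z)^{T-1}\int_{-\infty}^zF_1=e^{-\Omega(T)}.$$
For $k\neq1$ we have $F_k\ge F_1^{1/C}$ on $[y_0,\infty)$. The two bounds then show that $m_1(T)-m_k(T)=\int(F_k^T-F_1^T)>0$ for all large real $T$.

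### A.2 Proof of Proposition 1

Write $\ell_T=n_Tb_T$, and let $U$ denote uniform distributions. For a sequence with $p_3=1/4$ and $0<p_{i+1}\le p_i/8$, set
$$\nu_1=\Big(1-\sum_{i\ge3}p_i\Big)U[0,1]+\sum_{i\ge3}p_i\,U[i,i+p_{i+1}],$$
$$\nu_2=\Big(1-\sum_{i\ge3}p_{i+1}\Big)U[1,2]+\sum_{i\ge3}p_{i+1}\,U[i,i+p_{i+1}].$$
Then $G_1\ge8G_2$ on $[2,\infty)$, and $\mathbb E[e^X]<\infty$ for both arms.

We build the sequence inductively. Given $p_i$, choose $T\ge i$ such that $i(1-p_i)^{g_T}\le2^{-\ell_T}/8$. Then choose $p_{i+1}\le p_i/8$ such that $5Tp_{i+1}\le2^{-\ell_T}/4$. The first choice gives
$$m(g_T)\ge i\big(1-(1-p_i)^{g_T}\big)\ge i-2^{-\ell_T}/8 .$$

Consider the event that the first $\ell_T$ rewards of arm 1 are below $1$ and the first $T$ rewards of arm 2 are at most $i-1/2$. Its probability is at least $2^{-\ell_T}(1-2Tp_{i+1})$. On this event the algorithm does not commit to arm 1, so $M_T\le i-1/2$. Moreover,
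$$\mathbb E[(M_T-i)_+]\le p_{i+1}+T\sum_{l>i}(l+1-i)p_l\le4Tp_{i+1}.$$
Therefore $\mathbb E[M_T]\le i-2^{-\ell_T}/2+5Tp_{i+1}\le i-2^{-\ell_T}/4<m(g_T)$. ∎

## B PROOFS OF SECTION 3

The constants $c,\Gamma>0$ may change from line to line. They may depend on the model and on fixed parameters, but not on $T$, $r$ or the variable threshold $x$.

### B.1 Proof of Theorem 1

**(1) Low records.** Let $z\ge0$ and $T\ge4K$, and suppose that $M_T\le z$. The last completed epoch $r$ satisfies $2^r>T/4$. In this epoch, arm 1 was pulled at least $\min(\lfloor2^r/K\rfloor,2^r/\phi(z))$ times. Hence $N_1(T)\ge\gamma_zT$, where $\gamma_z=1/(8K\phi(z))$.

For $u\le z$, the event $\{M_T\le u\}$ thus forces the first $\lceil\gamma_zT\rceil$ rewards of arm 1 to be at most $u$. For $\max(z,y_0)\le x\le\infty$, this gives
$$\mathbb P^x(M_T\le u)\le\big(F_1(u)/F_1(x)\big)^{\gamma_zT}.\tag{6}$$
Taking $x=\infty$ and integrating as in Appendix A.1,
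$$\int_{-\infty}^z\mathbb P(M_T\le u)\,du\le e^{-\Omega(T)}.\tag{7}$$

**(2) A decomposition.** Fix $\eta\in(0,1/2)$, and take $n_0,\tau,c_0$ from Lemma 3. Choose $x_1>0$ such that $h(x_1)\ge n_0$ and $Kh(w)/\phi(w)\le\eta/4$ for all $w\ge x_1$. Let $J$ be the first epoch with $\min(W_r,2^r)\ge x_1$. Let $B_r$ be the indicator that $r\ge J$ and that epoch $r$ commits to an arm other than 1.

An epoch $r\ge J$ explores for at most $Kn_rb_r\le\eta2^r/4+K(r+2)(r^2+1)$ steps. Summing over the epochs,
$$T-N_1(T)\le\frac{\eta T}2+O(\log^4T)+2^J+\sum_r2^rB_r .\tag{8}$$

Put $\theta=H_1(x)$. As $x\to\infty$, we have $\phi(x)G_1(x)\le\mathbb E_{\nu_1}[\phi(X)\mathbf 1(X>x)]\to0$. Hence $\phi(x)\theta\to0$ and $h(x)\theta\to0$. We now bound the exponential moments of the last two terms of (8) under $\mathbb P^x$, for all large $x$.

**(3) The initial epochs.** Apply (6) with $u=z=x_1$. This gives constants $c_1,\Gamma>0$ such that, for all large $x$ (including $x=\infty$) and all $r$,
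$$\mathbb P^x(J>r)\le\Gamma e^{-c_12^r}.\tag{9}$$
We use $e^v\le1+ve^v$. Once $\theta\le c_1/8$, (9) gives
$$\mathbb E^x[e^{2\theta2^J}]\le1+2\theta\,\mathbb E^x[2^Je^{2\theta2^J}]\le e^{\Gamma\theta}.$$

**(4) The wrong commitments.** Let $\mathcal F_r$ be the history before epoch $r$. It determines $n_r$, $b_r$ and the event $\{J\le r\}$. Take $x$ large enough that $h(x)\theta\le\tau$ and $2\theta\le c_0/\phi(x)$.

Under $\mathbb P^x$ we have $W_r\le x$. So on $\{J\le r\}$, we have $n_0\le n_r\le h(x)$ and $b_r\ge r^2+2^r/\phi(x)$. Lemma 3 yields
$$\mathbb E^x[e^{2\theta2^rB_r}\mid\mathcal F_r]\le1+Ke^{-c_0r^2-c_02^r/\phi(x)}\cdot2\theta2^re^{2\theta2^r}\le\exp\big(2K\theta\,2^re^{-c_0r^2}\big).$$
The series $\sum_r2^re^{-c_0r^2}$ converges. Iterating the conditional bound gives $\mathbb E^x[\exp(2\theta\sum_r2^rB_r)]\le e^{\Gamma\theta}$.

**(5) Conclusion.** Lemma 1, (8) and the Cauchy–Schwarz inequality give
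$$\mathbb P(M_T\le x)\le e^{-\theta T}\,\mathbb E^x[e^{\theta(T-N_1(T))}]\le\exp\big(-\theta\,[T-\eta T/2-O(\log^4T)]\big),$$
uniformly over large $x$. So there are $x_0\ge\max(0,y_0)$ and $T_0$ such that
$$\mathbb P(M_T\le x)\le F_1(x)^{(1-\eta)T}\qquad\text{for all }x\ge x_0,\ T\ge T_0.\tag{10}$$
Since $\eta$ is arbitrary, $S^q=1$. By (7) and (10),
$$\mathbb E[M_T]-m_1((1-2\eta)T)\ge\int_{x_0}^\infty\big(F_1^{(1-2\eta)T}-F_1^{(1-\eta)T}\big)dx-e^{-\Omega(T)}.$$
This is positive for large $T$ by (5), so $S=1$. ∎

### B.2 Proof of Theorem 2

Take $\eta=1/4$ in the preceding proof. By (10), with $\Gamma$ large enough to cover the first epochs,
$$\mathbb P(M_{2^r-1}\le x)\le\Gamma F_1(x)^{2^r/2}\qquad\text{for all }x\ge x_0,\ r\ge0.\tag{11}$$

**(1) A regret decomposition.** Fix $x\ge x_0$ and let $Y_t=\mathbf 1(M_t\le x)F_1(x)^{T-t}$. Then
$$\mathbb E[Y_t-Y_{t-1}]=F_1(x)^{T-t}\,\mathbb E\big[\mathbf 1(M_{t-1}\le x)(F_{I_t}(x)-F_1(x))\big].$$
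Summing over $t$ and using $F_k-F_1\le G_1$,
$$\mathbb P(M_T\le x)-F_1(x)^T\le G_1(x)\sum_{t\le T}F_1(x)^{T-t}\,\mathbb P(M_{t-1}\le x,\ I_t\ne1).$$

Let $L_r$ count the pulls of arms other than 1 in epoch $r$. By the Cauchy–Schwarz inequality and (11), this epoch contributes to the sum at most
$$F_1(x)^{(T-2^{r+1})_+}\,\mathbb E[\mathbf 1(M_{2^r-1}\le x)L_r]\le\Gamma F_1(x)^{T/8}\|L_r\|_2 .$$
Here we used $(T-2^{r+1})_++2^r/4\ge T/8$. Integrating over $x$ and using (7), for large $T$,
$$\mathcal R_T\le e^{-\Omega(T)}+\Gamma\int_{x_0}^\infty G_1F_1^{T/8}dx\ \sum_{r:\,2^r\le T}\|L_r\|_2 .\tag{12}$$
Since $F_1^{T/8}\le e^{-TG_1/8}$, the integral is $O(T^{1/\lambda-1})$ for a polynomial tail and $O(1/T)$ for an exponential tail.

**(2) The number of suboptimal pulls.** For $2^r\le T$,
$$L_r\le Kh(T)\big(2^r(1+W_r)^{-s}+r^2+1\big)+2^r\big(B_r+\mathbf 1(J>r)\big).$$
The $L^2$ norms of the last term are summable, by Lemma 3 and (9) with $x=\infty$.

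For a polynomial tail, (11) gives
$$\mathbb E[(1+W_r)^{-2s}]=2s\int_0^\infty\frac{\mathbb P(W_r\le x)}{(1+x)^{2s+1}}dx\le\Gamma e^{-c2^r}+\Gamma\int_{x_0}^\infty\frac{e^{-c2^rx^{-\lambda}}}{x^{2s+1}}dx=O(2^{-2sr/\lambda}).$$
Since $\lambda>s$, the sum in (12) is $O(h(T)T^{1-s/\lambda})$.

For an exponential tail, (11) gives $\mathbb P(W_r\le r\log2/(2\lambda))\le\Gamma e^{-c2^{r/2}}$. Hence $\mathbb E[(1+W_r)^{-2s}]=O((1+r)^{-2s})$, and the sum in (12) is $O(h(T)T/\log^sT)$.

In both cases, (12) gives $\mathcal R_T=O(h(T)\varrho_T)$. ∎

## C PROOF OF LEMMA 4

**(1) Continuity.** Let $V_T(f)$ be the expected record of $\pi$ at horizon $T$ on the model $f\in\mathcal X$. For nonnegative rewards $v_1,\dots,v_T$, we have $\max_tv_t\le\prod_t\phi(v_t)$. The density of a trajectory is $\prod_tf_{I_t}(v_t)$ times a factor in $[0,1]$ that depends on the policy but not on $f$. Summing over the action sequences and telescoping,
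$$|V_T(f)-V_T(f')|\le T\,\|f-f'\|\,\max(\|f\|,\|f'\|)^{T-1}.$$
Also, for $t\ge1$,
$$|m_j(t;f)-m_j(t;f')|\le t\int_0^\infty|G_j-G_j'|\le t\|f-f'\|.$$

**(2) A locally uniform guarantee.** Models with bounded supports are dense in $\mathcal X$. So $O$ contains a model supported in some $[0,y]$, and therefore meets the closed convex set
$$\mathcal Y=\{f\in\mathcal X:\ f_j\ge2f_k\text{ a.e. on }(y,\infty)\text{ for all }k\ne j\}.$$

The set $\mathcal Y$ contains a model whose arms are all unbounded. To see this, take $f_j\propto e^{-v}/\phi(v)$ on $(y,\infty)$, and let each other arm be the equal mixture of $f_j$ and $U[0,y]$. Mixing with this model shows that the closed sets $\{f\in\mathcal Y:G_k(n)=0\}$, for $k\le K$ and $n\in\mathbb N$, are nowhere dense in $\mathcal Y$.

Every model of $\mathcal Y$ outside these sets belongs to $\mathcal D_\phi$, with dominating arm $j$. By assumption, it lies in one of the sets
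$$\mathcal Z_{A_1,T_0}=\{f\in\mathcal Y:\ V_T(f)\ge m_j(T/A_1;f)\text{ for all }T\ge T_0\},$$
where $A_1\in[1,A_0)$ is rational and $T_0\ge A_1$ is an integer. These sets are closed by step (1). By Baire's theorem, one of them, say $\mathcal Z=\mathcal Z_{A_1,T_0}$, contains a nonempty relatively open subset of $O\cap\mathcal Y$.

Take a model in this subset and modify it as follows:

- delete all mass beyond a point $x_0\ge\max(y,1)$;
- multiply the densities of the arms $k\ne j$ by $2/\alpha$ on $(y,\infty)$, where $\alpha\in(2,3]$;
- for each arm, spread the lost mass uniformly over $[0,y]$.

The result stays in $\mathcal Y$, and it tends to the original model as $x_0\to\infty$ and $\alpha\downarrow2$. We thus obtain $\beta\in O$ supported in $[0,x_0]$, with $\beta_j\ge\alpha\beta_k$ on $(y,\infty)$ for all $k\neq j$, and a radius $\varepsilon>0$ such that
$$f\in\mathcal Y\ \text{ and }\ \|f-\beta\|<\varepsilon\quad\Longrightarrow\quad f\in\mathcal Z .\tag{13}$$

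Set $\Lambda=6+6\|\beta\|$. Choose $\delta\in(0,1/2]$ small enough that
$$1+2\delta\le\alpha/2,\qquad(2\|\beta\|+5)\delta<\varepsilon,\qquad A:=(1+2\delta)A_1<A_0.$$

**(3) An alternative model.** Let $\mu,d,x$ be as in the statement, and write $f=\mu^x$ and $p=p_x$. Deleting the mass of $\mu$ beyond $x$ does not increase its distance to $\beta$. Each arm loses mass at most $d\le1/2$. After renormalizing,
$$\|f-\beta\|\le d+\frac d{1-d}(\|\beta\|+d)\le\frac{\Lambda d}3 .$$

We now make arm $j$ dominant and give it a small mass far above $x$. Let
$$g=\max_{k\ne j}(\alpha f_k-f_j)_+\,\mathbf 1_{(y,\infty)} .$$
Since $\beta_j\ge\alpha\beta_k$ on $(y,\infty)$, we have $g\le3\sum_k|f_k-\beta_k|$, so $\int\phi g\le\Lambda d\le\delta$. For $w\in(0,1]$, define $f'_k=f_k$ for $k\ne j$, and
$$f'_j=\frac1Z\Big(f_j+g+\frac pw\mathbf 1_{[2x,2x+w]}\Big),\qquad Z=1+p+\int g\le1+p+\Lambda d\le1+2\delta .$$

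On $(y,\infty)$ we have $f'_j\ge\alpha f_k/Z\ge2f_k$ for $k\neq j$, so $f'\in\mathcal Y$. Since $2x+w\le3x$,
$$\|f'-f\|\le(Z-1)\|f\|+\int\phi g+p\,\phi(3x)\le2\delta(\|\beta\|+1)+2\delta .$$
Hence $\|f'-\beta\|\le(2\|\beta\|+5)\delta<\varepsilon$, and $f'\in\mathcal Z$ by (13).

**(4) Change of measure.** Under $f'$, all rewards are at most $2x+w$, and arm $j$ exceeds $2x$ with probability $p/Z$. For $T\ge T_0$, membership in $\mathcal Z$ gives
$$2x+w-x\,\mathbb P_{f'}(M_T\le x)\ \ge\ V_T(f')\ \ge\ m_j(T/A_1;f')\ \ge\ 2x\big(1-e^{-pT/A}\big).$$

Under $f$, all rewards are at most $x$. Since $f'_j\ge f_j/Z$ and the other arms are unchanged,
$$\mathbb E_f[Z^{-N_j(T)}]\le\mathbb P_{f'}(M_T\le x)\le2e^{-pT/A}+w/x .$$
The left side does not depend on $w$. Letting $w\to0$ and applying Jensen's inequality,
$$\mathbb E_f[N_j(T)]\,\log Z\ge pT/A-\log2 .$$
Since $\log Z\le p+\Lambda d$, this proves (2). ∎
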